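# Tropical Rank and the Design of Marginals: Sharp Limits of Pooling in Inverse Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

In inverse optimal transport (IOT), one entropic plan identifies the cost up to gauge, but the conditioning can be exponential in $1/\varepsilon$. Dong, Li, Gong, Li and Liu pool $L$ marginal pairs and bound the pooled sensitivity through the smallest plan entries. For the quadratic cost, those entries are exponentially small however the pairs are chosen. We determine how much pooling can achieve.

T1 (conditioning): for a cost that varies slowly between neighboring states, the best smallest eigenvalue obtainable from $L$ pairs is $e^{-\beta_L/\varepsilon}$ up to polynomial factors. Here $\beta_L/2$ is the uniform distance from the negated cost to the matrices of tropical (Barvinok) rank at most $L$. For the quadratic cost on the unit interval, the exponent is exactly $1/(2L^2)$.

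T2 (sequential designs): consider an unknown cost on a grid in $[0,1]^d$ that is within $\varepsilon$ of a function with bounded Hessian. If the marginals are chosen sequentially, the minimax sample size for learning it to accuracy $\varepsilon/4$ is $\exp(\Theta(L^{-2/d})/\varepsilon)$, up to polynomial factors.

T3 (fixed designs): if $d=1$ and the marginals are chosen in advance, the sample size is $\exp(\Theta(L^{-3/2})/\varepsilon)$, up to polynomial factors. Thus, up to logarithms, polynomial sample size takes $\varepsilon^{-1/2}$ pairs with adaptivity and $\varepsilon^{-2/3}$ pairs without it.

## 1. Introduction

**The problem.** An entropic plan puts exponentially little mass on pairs far from the optimal matching, so samples say almost nothing about the cost there. The natural remedy is to observe the same cost under several marginal pairs. Dong et al. [1] show that extra pairs leave the identification rank unchanged, and they observe numerically that extra pairs improve the conditioning. Their lower bound on the pooled sensitivity is a sum of terms controlled by the smallest entries $\pi_{\min,l}$ of the plans.

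For the cost $\frac12|x-y|^2$ on $[0,1]^d$, every plan has $\pi_{\min}\le e^{-d/(2\varepsilon)}$, by Lemma 3.1(a) applied to two opposite corners. No choice of marginals can therefore improve the exponent in that bound. We ask for the true exponent as a function of $L$.

**Core contribution: three sharp exponents.** We identify the optimal exponent of a given cost with a tropical approximation error. For an unknown smooth cost, we determine its order in every dimension when the marginals may depend on earlier data. On the interval we also determine its order when they may not. With $L=\lceil\varepsilon^{-1/2}\rceil$ pairs and a grid of polynomial size, a sequential design needs polynomially many samples, whereas the best fixed design needs $\exp(\Theta(\varepsilon^{-1/4}))$.

**Overview of the method.** A plan reveals a $2\times2$ cross difference of the cost when all four entries have enough mass. The upper bounds arrange this for every elementary square. The sequential design runs many small experiments inside one plan, using the slopes learned at one row to plan the experiments at the next. The fixed design slides windows of several widths along the interval. The lower bounds construct many locations of which any one marginal pair can reveal only a bounded number.

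**Comparison with classical IOT work.** Cost recovery from matchings was developed by Dupuy and Galichon [2] and by Stuart and Wolfram [3]. Chiu, Wang and Shafto [4] describe the costs compatible with an entropic plan through cross ratios, which we use throughout. Andrade, Peyré and Poon [5] prove sparse recovery from one plan at fixed regularization.

**Recent IOT progress.** Besides [1], two works are closest to ours. González-Sanz, Groppe and Munk [6] characterize identifiability from several unregularized plans. When the potentials are also observed, their criterion is that the supports cover all entries, and our covering condition is a quantitative entropic relative of it. Bao, Li and Sun [7] give a convex estimator and an algorithm for several strictly positive observed plans, and report smaller errors than with one plan. For a single plan, Peyré, Poon and Tron [8] prove stable recovery of bilinear costs. To our knowledge, no earlier work determines the tradeoff between $L$, $\varepsilon$ and the sample size, or separates sequential from fixed marginals.

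**Borrowed ideas.** For Barvinok rank see Develin, Santos and Sturmfels [9]. Sweeping a semiconvex function by translated paraboloids, with error of order $L^{-2/d}$, is familiar from max-plus approximation [10]. Here the sweep must be realized through marginals, without knowing the function. Our lower bounds adapt the fooling-set method of communication complexity [11]. The entropy identity in Lemma 3.4 is the finite case of an estimate of Eckstein and Nutz [12].

**Strength of the claims.** All three theorems are nonasymptotic and proved in full. In T2 and T3 the exponents match up to constant factors. These two theorems concern recovery of the whole cost, and their lower bounds already hold for linear families with $O(L)$ features and 2-sparse parameters. A particular low-dimensional family can be much easier. Our cost class allows a rough residual of size $\varepsilon$; Remark 6.2 states what remains true without it.

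**Open problems.** We do not determine the fixed-design exponent for $d\ge2$, or the number of rounds of adaptivity needed in T2.

**Notation.** The state spaces $X,Y$ have $K\ge2$ points each. The gauge space $\mathcal G$ consists of the matrices $f(x)+g(y)$, and $\mathcal T=\mathcal G^\perp$. Unsubscripted $A$ and $\kappa$ denote positive constants that depend only on $d$ and may change from line to line.

## 2. Preliminaries

**Entropic plans.** Given a cost $C$ and probability vectors $a,b$, the entropic plan is the unique coupling of the form $\pi(x,y)=u(x)e^{-C(x,y)/\varepsilon}v(y)$ with $u,v\ge0$. Define
$$\square C(x,x';y,y')=C(x,y)+C(x',y')-C(x,y')-C(x',y).$$
Then $\|C\|_\square=\max|\square C|$ is a norm modulo $\mathcal G$, and every plan satisfies
$$\pi(x,y)\pi(x',y')=e^{-\square C(x,x';y,y')/\varepsilon}\,\pi(x,y')\pi(x',y).\tag{1}$$

**Pooled conditioning.** For positive marginals, the Sinkhorn linearization $\delta\pi=-\mathscr S_\pi\,\delta C$ of [1, §3.3] has quadratic form
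$$\langle h,\mathscr S_\pi h\rangle=\varepsilon^{-1}\min_{g\in\mathcal G}\sum\pi\,(h-g)^2.$$
For plans $\pi_1,\dots,\pi_L$ of one cost, put
$$\Lambda=\min_{h\in\mathcal T,\ \|h\|_F=1}\ \frac1L\sum_{l=1}^L\min_{g\in\mathcal G}\sum_{x,y}\pi_l(x,y)\,(h-g)(x,y)^2 .$$
For a feature matrix $\Phi$, let $\Sigma=\Phi^\top\mathbb P_{\mathcal T}\Phi$. Then $\Lambda$ is the largest constant such that
$$\frac1L\sum_l\Phi^\top\mathscr S_{\pi_l}\Phi\succeq\frac\Lambda\varepsilon\,\Sigma\qquad\text{for every }\Phi.$$
It is thus the optimal replacement for $\pi_{\min}$ in the pooled spectral sandwich.

**The cost class.** In T2 and T3 we take $0<\varepsilon\le\frac12$ and
$$X=Y=\{0,1/m,\dots,1\}^d,$$
where $m\ge1/\varepsilon$ is a power of two. Thus $K=(m+1)^d\ge3$. The class $\mathcal C$ consists of the matrices $C=c+e$ with
$$c\in C^2([0,1]^{2d}),\qquad\|\nabla^2c\|_{\rm op}\le1,\qquad\|e\|_\infty\le\varepsilon .$$
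These matrices satisfy
$$|\square C(x,x';y,y')|\le|x-x'|\,|y-y'|+4\varepsilon.\tag{2}$$

**Observation model.** An *experiment* selects $(a,b)$ and receives $n$ independent samples from its plan. A procedure makes at most $L$ experiments. It *succeeds* if, for every $C\in\mathcal C$, its output satisfies $\|\widehat C-C\|_\square\le\varepsilon/4$ with probability at least $3/4$.

A *fixed* design chooses all pairs before seeing any data, possibly at random. A *sequential* design may use the earlier samples. Let $n_{\rm fix}(L)$ and $n_{\rm seq}(L)$ be the least $n\ge1$ for which a successful procedure of each kind exists.

We allow zeros in the marginals for convenience only. The plan is the unique coupling satisfying (1), so it is continuous in $(C,a,b)$, and $\mathcal C$ is bounded modulo $\mathcal G$. Adding a sufficiently small uniform component to every marginal therefore changes the law of the data arbitrarily little, uniformly over $\mathcal C$. Our procedures succeed with probability $7/8$, which leaves room for this change.

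## 3. Visible Squares and Hidden Sets

### 3.1 Consequences of the cross-ratio identity

**Lemma 3.1.** Let $\pi$ be a plan of $C$ with marginals $a,b$.

(a) If $\square C(x,x';y,y')\ge\alpha$ for all $(x,y)\in E$ and $(x',y')\in F$, then $\pi(E)\pi(F)\le e^{-\alpha/\varepsilon}$.

(b) If $|\square C(x,x';\cdot,\cdot)|\le\alpha$, then $\pi(x',y)\ge a(x')e^{-\alpha/\varepsilon}\pi(x,y)$ for all $y$. The same holds with rows and columns exchanged.

(c) If $|\square C|\le\alpha$ within $R\times B$, then $\pi(x,y)\ge e^{-\alpha/\varepsilon}\pi(\{x\}\times B)\,\pi(R\times\{y\})$ on $R\times B$.

*Proof.* Sum (1) over $E\times F$ for (a), over $y'$ for (b), and over $(x',y')\in R\times B$ for (c). In each case bound the remaining total mass by one. ∎

### 3.2 From squares to the spectrum

Equip $X$ and $Y$ with connected graphs; on grids, use the nearest-neighbor graph. An *elementary square* is a product of an edge of $X$ and an edge of $Y$. By telescoping along simple paths, every cross difference is a sum of at most $K^2$ cross differences over elementary squares.

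A set of entries is *$\tau$-visible* in a plan if each entry has mass at least $\tau$. A family of plans is a *$\tau$-cover* if every elementary square is $\tau$-visible in one of them.

**Lemma 3.2.** A $\tau$-cover by $L$ plans has $\Lambda\ge\tau/(4LK^6)$. If some entry has mass at most $\tau$ in all $L$ plans, then $\Lambda\le4\tau$.

*Proof.* Let $h\in\mathcal T$ have norm one. Some entry has $|h(x,y)|\ge1/K$, and $h(x,y)$ is the average of $\square h(x,x';y,y')$ over $x',y'$. Hence some elementary square has $|\square h|\ge K^{-3}$. For every $g\in\mathcal G$, the sum of $(h-g)^2$ over that square is at least $K^{-6}/4$. This proves the first claim.

For the second, project the indicator of the entry onto $\mathcal T$. The projection differs from the indicator by a gauge matrix, and its squared norm is $(1-1/K)^2\ge1/4$. ∎

### 3.3 From squares to estimators

**Lemma 3.3.** Let $n\ge AK^4\tau^{-1}\log(KL)$. For any sequential design, the following hold with probability at least $7/8$.

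(a) Each $2\times2$ rectangle that is $\tau$-visible in an experiment yields an estimate of its cross difference with error at most $\varepsilon/(16K^2)$.

(b) If the plans form a $\tau$-cover, the data yield $\widehat C$ with $\|\widehat C-C\|_\square\le\varepsilon/4$.

*Proof.* Put $\zeta=1/(256K^2)$. Apply Bernstein's inequality conditionally on the past, and take a union bound. With probability at least $7/8$, all empirical entries satisfy
$$|\widehat\pi-\pi|\le\zeta\max(\pi,\tau).$$
On this event, $\pi\ge\tau$ implies $\widehat\pi\ge\tau/2$. In turn, $\widehat\pi\ge\tau/2$ implies $\pi\ge\tau/3$ and $|\log(\widehat\pi/\pi)|\le4\zeta$. By (1), $-\varepsilon\,\square\log\widehat\pi$ estimates $\square C$ within $16\zeta\varepsilon$ whenever all four empirical entries are at least $\tau/2$. This gives (a).

For (b), choose for each elementary square an experiment passing that empirical test. Fix $(x_*,y_*)$, and let $\widehat C(x,y)$ be the telescoped estimate of $\square C(x,x_*;y,y_*)$. The latter matrix is gauge equivalent to $C$, and each entry is estimated within $\varepsilon/16$. ∎

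For one uniform pair, (2) and Lemma 3.1(c) give $\pi\ge K^{-2}e^{-d/\varepsilon-4}$. Hence
$$\log n_{\rm fix}(1)\le A/\varepsilon+A\log K.\tag{3}$$

### 3.4 From hidden sets to lower bounds

**Lemma 3.4.** Let $C$ and $C+\psi$ belong to $\mathcal C$, where $0\le\psi\le\varepsilon\mathbf 1_E$ and $\|\psi\|_\square\ge\varepsilon$. Suppose that a successful procedure, when run on $C$, has $\max_l\pi_l(E)\le\tau$ with probability at least $3/4$. Then $n\ge1/(8L^2\tau)$.

*Proof.* Let $\pi,\pi'$ be the plans of the two costs for the same marginals. On their common support, $\log(\pi/\pi')$ equals $\psi/\varepsilon$ plus a gauge matrix. Therefore
$$\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi)=\langle\psi,\pi-\pi'\rangle/\varepsilon\le\pi(E).$$
Run the procedure on both costs with the same internal randomness, and couple each batch maximally while the histories agree. By Pinsker's inequality, the runs ever differ with probability at most $\frac14+L\sqrt{n\tau/2}$. No output is accurate for both costs, so they must differ with probability at least $\frac12$. ∎

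If $C$ has zero residual and $E\ne\emptyset$, we may take $\psi$ to be $\varepsilon$ times the indicator of one entry of $E$.

## 4. T1: Conditioning

### 4.1 Statement

For a cost matrix $C$, define
$$\beta_L(C)=\inf\Big\{\max_{x,y}\min_{l\le L}r_l(x,y):\ r_l\in C+\mathcal G,\ r_l\ge0\Big\}.$$
The matrices of Barvinok rank at most $L$ are the entrywise minima of $L$ gauge matrices. Shifting by a constant shows that $\beta_L(C)/2$ is the uniform distance from $-C$ to this set.

Let $\omega$ be the maximum of $|\square C(x,x';y,y')|$ when at least one of $\{x,x'\}$ and $\{y,y'\}$ is an edge.

**Theorem 4.1 (tropical sandwich).** For every $C$, $\varepsilon$ and $L$, the supremum of $\Lambda$ over $L$ positive marginal pairs satisfies
$$\boxed{\ \frac{e^{-2\omega/\varepsilon}}{4LK^8}\,e^{-\beta_L(C)/\varepsilon}\ \le\ \sup\Lambda\ \le\ 4\,e^{-\beta_L(C)/\varepsilon}.\ }$$

For $C\in\mathcal C$, (2) gives $\omega\le(\sqrt d+4)\varepsilon$, so the two sides differ by a factor of at most $ALK^8$.

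### 4.2 Proof

Given positive plans, the matrices $r_l=-\varepsilon\log\pi_l$ are admissible in the definition of $\beta_L$. Some entry therefore has mass at most $e^{-\beta_L/\varepsilon}$ in all of them. Lemma 3.2 gives the upper bound.

Conversely, take admissible $r_l$ with $\max\min_lr_l\le\beta$. Subtract the row minima and then the column minima, so that each $r_l$ has a zero in every row and column. If $x,x'$ are adjacent, choose $y'$ with $r_l(x',y')=0$. Then
$$r_l(x',y)=r_l(x,y)-r_l(x,y')-\square C(x,x';y,y')\le r_l(x,y)+\omega.$$
The same holds for adjacent columns. Thus on each elementary square some $r_l$ is at most $\beta+2\omega$.

Normalize $e^{-r_l/\varepsilon}$ by its total mass, which is at most $K^2$. The result is the plan of $C$ for its own marginals. These plans form a $\tau$-cover with $\tau=K^{-2}e^{-(\beta+2\omega)/\varepsilon}$. Apply Lemma 3.2 and let $\beta\downarrow\beta_L$. ∎

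### 4.3 An exact exponent

Let $d=1$ and $C=\frac12(x-y)^2$. The choice $r_l=\frac12(x-y-t_l)^2$, with $t_l=-1+(2l-1)/L$, gives $\beta_L\le1/(2L^2)$.

For $L\le m$, choose $L+1$ grid pairs $(x,1-x)$ whose first coordinates are at least $1/L-1/m$ apart. In any admissible family, two of these pairs share a minimizing index $l$, and
$$r_l(x,1-x)+r_l(x',1-x')\ge\square C(x,x';1-x,1-x')=(x-x')^2.$$
Hence $\beta_L\ge\frac12(1/L-1/m)^2$. For fixed $L$ and $m\asymp1/\varepsilon\to\infty$, we obtain
$$-\varepsilon\log\sup\Lambda\longrightarrow\frac1{2L^2}.$$
A bound through $\pi_{\min}$ cannot give an exponent below $1/2$ for any $L$.

## 5. T2: Sequential Designs

### 5.1 Statement

**Theorem 5.1.** For all $d\ge1$ and $L\ge1$,
$$\boxed{\ \frac{\kappa}{\varepsilon L^{2/d}}-A\log K\ \le\ \log n_{\rm seq}(L)\ \le\ \frac{A}{\varepsilon L^{2/d}}+A\log K.\ }$$
In particular, when $m$ is polynomial in $1/\varepsilon$, polynomial sample size is possible if and only if $L=\Omega\big((\varepsilon\log(1/\varepsilon))^{-d/2}\big)$.

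### 5.2 Proof of the lower bound

We may assume that $\varepsilon L^{2/d}$ is below a small constant, since otherwise the bound is trivial. In particular $L\le K$.

Let $C=-\frac12x\cdot y$ and $M=\lceil(4L)^{1/d}\rceil$. For $z\in\{0,1/M,\dots,1-1/M\}^d$, define the nonempty set
$$E_z=\Big\{(x,y)\in X\times Y:\ |x-z|\le\tfrac1{8M},\ |y-(\mathbf 1-z)|\le\tfrac1{8M}\Big\}.$$
Take $(x,y)\in E_z$ and $(x',y')\in E_{z'}$ with $D=|z-z'|\ge1/M$. Both $x-x'$ and $y'-y$ lie within $D/4$ of $z-z'$. Thus
$$\square C=\tfrac12(x-x')\cdot(y'-y)\ge\tfrac7{32}D^2\ge\tfrac1{5M^2}.$$
By Lemma 3.1(a), any plan of $C$ gives mass above $\tau=e^{-1/(10M^2\varepsilon)}$ to at most one $E_z$. There are at least $4L$ such sets. For one of them, the probability that it ever receives mass above $\tau$ is therefore at most $1/4$. Lemma 3.4 completes the proof. ∎

### 5.3 Running many blocks in one experiment

Let $N$ be a power of two, and put $\delta=1/N$ and $\gamma=\delta^2$. Assume $\gamma\ge\varepsilon\log K$. Then $\gamma\ge\varepsilon$, and $N$ divides $m$.

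**Lemma 5.2.** There is an integer $G=G(d)$ with the following property. Let $I$ be $[0,1]^d$ or an axis-parallel segment in it. Suppose there is a function $f$ on $I$ such that every $\Psi_y=c(\cdot,y)-f$ is 1-strongly convex with 5-Lipschitz gradient along $I$.

Let $z_1,\dots,z_M\in I$ be at least $G\delta$ apart. Let $R_s\subset X\cap I$ and $B_s\subset Y$ be nonempty sets with
$$|x-z_s|\le\sqrt d\,\delta\quad(x\in R_s),\qquad|\nabla\Psi_y(z_s)|\le26\sqrt d\,\delta\quad(y\in B_s).$$
Use the marginals $a=\frac1M\sum_s\mathrm{Unif}(R_s)$ and $b=\frac1M\sum_s\mathrm{Unif}(B_s)$. Then every block $R_s\times B_s$ is $e^{-A\gamma/\varepsilon}$-visible.

The experimenter needs to know the blocks, but not $f$.

*Proof.* For large $G$ the sets $R_s$ are disjoint, and by strong convexity so are the sets $B_s$. For $y\in B_s$, put
$$r(x,y)=C(x,y)-f(x)-\Psi_y(z_s)=\Psi_y(x)-\Psi_y(z_s)+e(x,y).$$
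This is a gauge transform of $C$ on the support of the plan. On the blocks, $|r|\le\alpha:=30d\gamma$. Off the blocks, with $D=|x-z_s|/\delta\ge G-\sqrt d$, we have
$$r\ge\big(D^2/2-26\sqrt d\,D-1\big)\gamma\ge\alpha+8\gamma$$
once $G$ is large.

Let $\mu$ be the total mass off the blocks, and suppose $\mu>0$. The matrix $\big(M\pi(R_s\times B_{s'})\big)_{s,s'}$ is doubly stochastic. By the theorems of Birkhoff and Carathéodory, it is a mixture of at most $M^2$ permutation matrices. Some nonidentity permutation has weight at least $\mu/M^2$.

Along a nontrivial cycle $s_1,\dots,s_k$ of that permutation, we can choose $x_i\in R_{s_i}$ and $y_{i+1}\in B_{s_{i+1}}$ with $\pi(x_i,y_{i+1})\ge\mu/(M^3K^2)\ge\mu/K^5$. The scaling factors cancel around the cycle, so
$$(\mu/K^5)^k\le\prod_i\pi(x_i,y_{i+1})\le e^{-8k\gamma/\varepsilon}\prod_i\pi(x_i,y_i)\le K^{-8k}.$$
Thus $\mu\le K^{-3}$. Every row and column in use has mass at least $K^{-2}$, and so retains mass at least $K^{-3}$ in its own block. Lemma 3.1(c) gives $\pi\ge K^{-6}e^{-4\alpha/\varepsilon}\ge e^{-A\gamma/\varepsilon}$ on the blocks. ∎

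### 5.4 Proof of the upper bound

We construct a $\tau$-cover with $\tau=e^{-A\gamma/\varepsilon}$ from at most $A_0N^d$ experiments, where $A_0$ depends only on $d$. We argue on the event of Lemma 3.3. Off that event, undefined steps are filled in arbitrarily. Empty blocks are omitted.

Let $Z=\{0,\delta,\dots,1-\delta\}^d$. For $z\in Z$ and a coordinate $i$ of $x$, define the normalized slope
$$u_{z,i}(y)=\delta^{-1}\Big(\partial_ic(z,y)-\min_{y'\in Y}\partial_ic(z,y')\Big).$$
It has minimum $0$ and is at most $J=\lceil\sqrt d\,N\rceil$. It changes by at most $1$ between adjacent columns, and by at most $2$ when $z$ moves a distance $\delta$.

For an integer $0\le j\le J$, a *$j$-band* at $(z,i)$ is a set $B$ with
$$\{|u_{z,i}-j|\le1\}\subset B\subset\{|u_{z,i}-j|\le17\}.$$
To *probe* the band is to make $\{z,z+\delta e_i\}\times B$ $\tau$-visible, where $e_i$ is the $i$th coordinate vector.

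**Step 1: probed bands determine slopes.** Write $u=u_{z,i}$, and suppose bands $B_0,\dots,B_j$ have been probed. Join two columns if they share one of these bands, and let $U$ be the connected component containing $B_0$.

The values of $u$ start at $0$ and have gaps of at most $1$. Hence $B_{j'}\cap B_{j'+1}\ne\emptyset$ whenever $j'<j$ and $\max u\ge j'+1$. It follows that $U\supset\{u\le j+1\}$.

For $y,y'\in U$, adding at most $K$ estimates from Lemma 3.3(a) gives $\square C(z+\delta e_i,z;y,y')$ within $\gamma$. By Taylor's formula, this cross difference is within $\gamma+4\varepsilon\le5\gamma$ of $\gamma(u(y)-u(y'))$. Divide by $\gamma$ and maximize over $y'\in U$. Since $U$ contains a zero of $u$, we obtain $\widehat u$ with
$$|\widehat u-u|\le6\quad\text{on }U.$$

**Step 2: slopes determine new bands.** Suppose such an estimate is known on a set $U\supset\{u_{z,i}\le j+3\}$. Then
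$$\{y\in U:|\widehat u(y)-j|\le9\}$$
is a $j$-band at $(z',i)$ whenever $|z'-z|\le\delta$. The two inclusions follow from $1+2+6=9$ and $9+6+2=17$. By Step 1, it is enough to have probed the bands $0,\dots,\min(j+2,J)$ at $(z,i)$.

**Step 3: learning all slopes.** Fix $i$. For each of the $N^d$ closed cells of side $\delta$ in $Y$, run one experiment with uniform marginals on $\{0,\delta e_i\}$ and on that cell. These blocks are $\tau$-visible by (2) and Lemma 3.1(c). The cells overlap, so the calculation of Step 1 estimates $u_{0,i}$ within $6$ on all of $Y$.

Next, process the $N^{d-1}$ lines of $Z$ parallel to $e_i$ in lexicographic order. The first point of each line is the origin or is adjacent to the first point of an earlier line. Step 2 therefore supplies all bands at that point.

Let $z^0,\dots,z^{N-1}$ be the points of the current line. In round $T=0,\dots,J+3N$, probe the $j$-band at $z^k$ for every $(k,j)$ with
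$$j+3k=T.$$
For $k\ge1$, the bands needed at $z^{k-1}$ were probed by round $j+2+3(k-1)=T-1$. Thus all required bands are known in time.

Split each round into $G$ experiments according to $k\bmod G$. On the line, choose $f$ with
$$\partial_if(x)=\min_{y\in Y}\partial_ic(x,y)+T\delta-3x_i.$$
The difference quotients of $\partial_i\Psi_y$ lie in $[1,5]$. On the probed band,
$$|\partial_i\Psi_y(z^k)|=\delta\,|u_{z^k,i}(y)-j|\le17\delta.$$
Lemma 5.2 applies. Over all directions and lines, $AN^d$ experiments estimate every $u_{z,i}$ within $6$ on $Y$.

**Step 4: covering the fine grid.** Fix $y_*\in Y$. Step 3 gives each coordinate of
$$w_z(y)=\delta^{-1}\big(\nabla_xc(z,y)-\nabla_xc(z,y_*)\big)$$
within $12$. For $z\in Z$ and $j\in\{-J,\dots,J\}^d$, put
$$R_z=X\cap(z+[0,\delta]^d),\qquad B_{z,j}=\{y:\|\widehat w_z(y)-j\|_\infty\le14\}.$$
Two adjacent rows lie in a common $R_z$. Two adjacent columns $y,y'$ lie in $B_{z,j}$ when $j$ is a nearest integer vector to $w_z(y)$. Hence every elementary square lies in one of these blocks.

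Group the blocks by $t=j+3z/\delta$ and by $z/\delta\bmod G$. There are at most $AN^d$ groups. For each group take
$$f(x)=c(x,y_*)+\delta\,t\cdot x-\tfrac32|x|^2.$$
The Hessian of $\Psi_y$ has eigenvalues in $[1,5]$. On $B_{z,j}$ we have $|\nabla\Psi_y(z)|=\delta|w_z(y)-j|\le26\sqrt d\,\delta$. By Lemma 5.2, one experiment per group gives a $\tau$-cover.

**Choice of scale.** Take the largest power of two $N$ with $A_0N^d\le L$ and $N^{-2}\ge\varepsilon\log K$. Then
$$\gamma\le A\big(L^{-2/d}+\varepsilon\log K\big).$$
At most $A_0K$ experiments are used, so Lemma 3.3(b) gives the upper bound. If no such $N$ exists, the bound follows from (3). ∎

## 6. T3: Fixed Designs

### 6.1 Statement

**Theorem 6.1.** For $d=1$ and all $L\ge1$,
$$\boxed{\ \frac{\kappa}{\varepsilon L^{3/2}}-A\log K\ \le\ \log n_{\rm fix}(L)\ \le\ \frac{A}{\varepsilon L^{3/2}}+A\log K.\ }$$
In particular, when $m$ is polynomial in $1/\varepsilon$, polynomial sample size is possible if and only if $L=\Omega\big((\varepsilon\log(1/\varepsilon))^{-2/3}\big)$.

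### 6.2 Proof of the lower bound

We may assume that $\varepsilon L^{3/2}$ is below a small constant, so that $L\le K$. Put $M=\lceil4\sqrt L\,\rceil$ and $\sigma=1/(4M)$.

**A cost that hides one location.** Fix a smooth, odd, nondecreasing function $S$ with $S(t)=t$ on $[0,\frac12]$ and $S(t)=1$ for $t\ge1$. For $z=(x_z,y_z)$, define
$$\chi_z(x,y)=S\Big(\frac{x-x_z}\sigma\Big)S\Big(\frac{y-y_z}\sigma\Big),\qquad c_z=\kappa_0\sigma^2\big(2\chi_z^2-\chi_z\big).$$
Choose the absolute constant $\kappa_0$ so that $\|\nabla^2c_z\|_{\rm op}\le\frac12$. We also have $|\nabla c_z|\le A\kappa_0\sigma$.

Let $F_z$ consist of the grid pairs satisfying at least one of the following conditions:

1. Both $|x-x_z|$ and $|y-y_z|$ are at least $\sigma$.
2. The product $(x-x_z)(y-y_z)$ is negative, one of the two distances is at least $\sigma$, and the other is at least $\sigma^2$.

In the first case $\chi_z=\pm1$, and in the second $\chi_z\le-\sigma$. Since $c_z$ vanishes on both coordinate lines through $z$,
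$$\square c_z(x_z,x;y_z,y)=c_z(x,y)\ge\kappa_0\sigma^3\qquad\text{on }F_z.$$

Let $E_z$ be the set of grid pairs within distance $\kappa_1\sigma^2$ of $z$. For a small absolute constant $\kappa_1<1$, the gradient bound shows that all cross differences between $E_z$ and $F_z$ are at least $\kappa_0\sigma^3/2$. Put
$$\tau=\exp\big(-\kappa_0\sigma^3/(4\varepsilon)\big).$$
Our assumption on $\varepsilon L^{3/2}$ ensures that $E_z\ne\emptyset$ and $\tau\le1/3$.

Say that $(a,b)$ *reveals* $z$ if its plan $\pi^z$ for the cost $c_z$ has $\pi^z(E_z)>\tau$. Lemma 3.1(a) then gives
$$\pi^z(F_z)<\tau<\pi^z(E_z).\tag{4}$$

**A tilted lattice.** For $1\le i,j\le M$, let
$$z_{ij}=(x_{ij},y_{ij})=\big(4i\sigma-2j\sigma^2,\ 4j\sigma-2i\sigma^2\big)\in[0,1]^2.$$
We claim that any pair $(a,b)$ reveals at most four of these points.

The intervals $I_i=(4i\sigma-2\sigma,\,4i\sigma+2\sigma)$ are disjoint, and every grid pair in $I_i^c\times I_j^c$ belongs to $F_{z_{ij}}$. If $z_{ij}$ is revealed, (4) gives $a(I_i)+b(I_j)>2/3$. So $a(I_i)>1/3$ or $b(I_j)>1/3$. At most two indices $i$ and two indices $j$ have these properties. It remains to show that two revealed points cannot share an index.

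Suppose $z_{ij}$ and $z_{ij'}$ are both revealed, with $j<j'$. Then
$$x_{ij}-x_{ij'}\ge2\sigma^2,\qquad y_{ij'}-y_{ij}\ge4\sigma.$$
Let $(\bar x,\bar y)$ be their midpoint, and consider the grid quadrants
$$Q^+=\{x>\bar x,\ y\le\bar y\},\qquad Q^-=\{x\le\bar x,\ y>\bar y\}.$$
They satisfy $E_{z_{ij}}\subset Q^+\subset F_{z_{ij'}}$ and $E_{z_{ij'}}\subset Q^-\subset F_{z_{ij}}$. By (4), the difference $\pi(Q^+)-\pi(Q^-)$ is positive for one of the two plans and negative for the other. But every coupling of $(a,b)$ has
$$\pi(Q^+)-\pi(Q^-)=b\{y\le\bar y\}-a\{x\le\bar x\}.$$
This is a contradiction. The case of a shared second index is symmetric, and the claim follows.

A fixed design thus reveals at most $4L\le M^2/4$ lattice points. Its law does not depend on the cost, so some $z_{ij}$ is revealed with probability at most $1/4$. Lemma 3.4, applied to that cost, gives $n\ge1/(8L^2\tau)$. Since $\sigma^3\asymp L^{-3/2}$, this is the stated bound. ∎

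### 6.3 Proof of the upper bound

Let $9\varepsilon\log K\le\gamma\le1/100$ and $\rho=\sqrt\gamma$. We construct at most $A\gamma^{-2/3}$ pairs whose plans form an $e^{-A\gamma/\varepsilon}$-cover for every $C\in\mathcal C$.

**The design.** The marginal $b$ is always uniform. The other marginal is
$$a=\Big(1-\frac1{2K}\Big)a^0+\frac1{2K}\mathrm{Unif}(X),$$
so that $a\ge K^{-3}$. Write $[x]$ for a grid point nearest to $x$, with ties broken by a fixed rule. We use two kinds of $a^0$.

- *Windows.* For each $w\in\{\rho,2\rho,4\rho,\dots\}$ with $w\le\gamma^{1/3}$, put $s=\gamma/(20w)$. For each $t\in s\mathbb Z$ with $[t,t+w]\subset[0,1]$, let $a^0$ be the uniform law on $[t,t+w]$, rounded to the grid.
- *Boundary atoms.* Let $a^0=\delta_{x_1}$, where $x_1$ ranges over a minimal $\gamma$-net of the grid points within $\gamma^{1/3}$ of $\{0,1\}$.

The window counts form a geometric sum. Each kind contributes at most $A\gamma^{-2/3}$ experiments.

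It suffices to show that each entry $(x_0,y_0)$ has mass at least $e^{-A\gamma/\varepsilon}$ in some experiment. Indeed, (2) and two applications of Lemma 3.1(b) extend such a bound to any elementary square containing the entry.

A boundary atom gives $\pi(x_1,y)\ge1/(2K)$ for all $y$. Lemma 3.1(b) then handles every $x_0$ within $\gamma^{1/3}$ of the boundary. Fix any other $x_0$, and any $y_0$.

**Step 1: choosing the width.** Put
$$p(y)=\partial_xc(x_0,y_0)-\partial_xc(x_0,y),\qquad\nu(u)=b\{|p|\le u\}.$$
The function $p$ is 1-Lipschitz and vanishes at $y_0$. Thus $\nu(u)\ge u/2$ for $u\le1$, and $\nu(1)=1$.

Choose the largest width $w$ in the design such that
$$\nu(20u)\le u/w\qquad\text{for all }u\ge\rho.\tag{5}$$
The width $\rho$ always qualifies. We claim that
$$\nu(40w)\ge\gamma/(2w^2)=10s/w.\tag{6}$$
If $2w>\gamma^{1/3}$, this follows from $\nu(40w)\ge\min(20w,1)$. Otherwise (5) fails for the width $2w$, so $\nu(20u)>u/(2w)$ for some $u\ge\rho$. Necessarily $u<2w$, and therefore $\nu(40w)>\rho/(2w)\ge\gamma/(2w^2)$.

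We will also use
$$s\le\rho/20,\qquad s/w\ge\gamma^{1/3}/20>\gamma>1/K.$$

**Step 2: choosing the position.** Reflecting the $x$-axis changes the sign of $p$ and preserves the spacing of the windows. By (6), we may therefore assume
$$b\{0\le p\le40w\}\ge5s/w.$$
Let $q=b\{p<0\}$, and choose the window position $t$ so that
$$q+s/w\le(x_0-t)/w\le q+2s/w.$$
This window contains $x_0$, so it lies in $[0,1]$ and belongs to the design. Let $\pi$ be its plan.

For $\xi\in W=[t-x_0,\,t-x_0+w]$, call $(\xi,y)$ *tight* if $\pi([x_0+\xi],y)\ge K^{-4}$. Draw $\Xi$ uniformly from $W$. Take the row $[x_0+\Xi]$, replace it by a uniform row with probability $1/(2K)$, and draw a column $V$ from $\pi$ conditionally on that row. Then $V\sim b$, and $(\Xi,V)$ fails to be tight with probability at most $1/(2K)+K^{-2}<1/K$.

Every set of $(\Xi,V)$-probability at least $1/K$ therefore contains a tight pair. The choice of $t$, together with $b\{p\le0\}\ge q+1/K$, gives a tight pair in each of the sets
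$$\{\xi\le0,\ p\ge0\},\qquad\{\xi\ge-2s,\ p\le0\},\qquad\{\xi\ge s,\ p\le40w\}.\tag{7}$$
There is also a tight pair $(\xi_*,y_0)$, since $b(y_0)=1/K$. There is a tight pair $(0,y_*)$, since $a(x_0)\ge K^{-3}$.

**Step 3: tight pairs are nearly sorted.** Put $r=-\varepsilon\log\pi$ and $\varphi(\xi)=r([x_0+\xi],y_0)$. For tight $(\xi,y)$ and any $\xi'\in W$, we claim
$$\varphi(\xi')-\varphi(\xi)\ge p(y)(\xi'-\xi)-2|\xi'-\xi|\max(|\xi|,|\xi'|)-\gamma.\tag{8}$$
With $x=[x_0+\xi]$ and $x'=[x_0+\xi']$, the left side equals
$$r(x',y)-r(x,y)-\square C(x',x;y,y_0).$$
The first difference is at least $-4\varepsilon\log K$. Up to an error of $5\varepsilon$ from the residual and the rounding, the cross difference is
$$\int_\xi^{\xi'}\big(\partial_xc(x_0+u,y)-\partial_xc(x_0+u,y_0)\big)\,du.$$
The integrand is within $2|u|$ of $-p(y)$. This proves (8).

Adding (8) for two tight pairs with $\xi<\xi'$ gives
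$$p(y)\le p(y')+4\max(|\xi|,|\xi'|)+\frac{2\gamma}{\xi'-\xi}.\tag{9}$$
Comparing $(0,y_*)$ with the third pair in (7), we obtain
$$p(y_*)\le40w+4w+2\gamma/s=84w.\tag{10}$$

**Step 4: the sign change is localized.** Taking the infimum and supremum over tight pairs, define
$$\xi^-=\inf\{\xi:p(y)\ge0\},\qquad\xi^+=\sup\{\xi:p(y)\le0\},\qquad D=\xi^+-\xi^-.$$
Then $\xi^-\le\xi_*\le\xi^+$. By (7), $\xi^-\le0$ and $\xi^+\ge-2s$, so $|\xi^\pm|\le D+2s$.

Suppose $D\ge4\rho$. Compare a tight pair in the middle third of $[\xi^-,\xi^+]$ with tight pairs approaching the two extrema. Inequality (9) gives
$$|p(y)|\le4(D+2s)+6\gamma/D\le5D.$$
The middle third has probability $D/(3w)$. By (5),
$$\frac D{3w}\le\nu(5D)+\frac1K\le\frac D{4w}+\frac sw.$$
Thus $D\le12s<\rho$, a contradiction. Hence $[\xi^-,\xi^+]\subset[-5\rho,5\rho]$.

**Step 5: the entry is visible.** For tight $(\xi,y)$ and $\xi'\in W$ with $|\xi|,|\xi'|\le5\rho$, inequality (8) gives
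$$\varphi(\xi)\le\varphi(\xi')+p(y)(\xi-\xi')+101\gamma.\tag{11}$$
Let $\xi_1$ be the smaller of $\xi_*$ and the position of the first pair in (7). Let $\xi_2$ be the larger of $\xi_*$ and the position of the second pair. Both lie in $[\xi^-,\xi^+]$, and $\xi_1\le0$ and $\xi_2\ge-2s$.

The position $\xi_1\le\xi_*$ has a tight partner with $p\ge0$. The position $\xi_2\ge\xi_*$ has one with $p\le0$. Since $\varphi(\xi_*)\le\gamma$, (11) gives
$$\varphi(\xi_1)\le102\gamma,\qquad\varphi(\xi_2)\le102\gamma.$$
Finally, apply (11) to $(0,y_*)$. Take $\xi'=\xi_1$ if $p(y_*)\le0$, and $\xi'=\xi_2$ otherwise. Using (10),
$$\varphi(0)\le203\gamma+2s\cdot84w\le212\gamma.$$
Therefore $\pi(x_0,y_0)\ge e^{-212\gamma/\varepsilon}$, as required.

**Choice of scale.** Take $\gamma=\max(A_1L^{-3/2},\,9\varepsilon\log K)$, with $A_1$ large enough that the design has at most $L$ pairs. It also has at most $AK$ pairs. If $\gamma\le1/100$, apply Lemma 3.3(b). Otherwise use (3). ∎

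**Remark 6.2 (exactly smooth costs).** The base costs in both lower bounds have Hessian norm at most $1/2$. When the hidden set has radius at least $A\sqrt\varepsilon$, the perturbation in Lemma 3.4 can be a smooth bump of height $\varepsilon$ with Hessian norm at most $1/2$. Hence Theorem 5.1 holds unchanged for the subclass with $e=0$. For that subclass, the upper bound of Theorem 6.1 always holds, and our proof gives the lower bound when $\varepsilon\le\kappa L^{-2}$.

## 7. Conclusion

Pooling marginal pairs improves the exponential rate of conditioning in IOT, an effect that bounds based on the smallest plan entry cannot detect. For a given slowly varying cost, the attainable rate is a tropical approximation error. For an unknown smooth cost, the sample-size exponent has order $L^{-2/d}$ under sequential design. On the interval, fixing the marginals in advance changes it from $L^{-2}$ to $L^{-3/2}$. The lower bounds apply to every estimator.
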